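# Global exponential observers for direct homography estimation from unambiguous, persistently visible images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct homography observers use pixel intensities and need no feature matching, but their known guarantees are local and require a differentiable image. This paper presents direct observers that converge exponentially from every initial estimate. We assume that the reference image is continuous on a convex planar target, that the group velocity is measured, and that the pixels used are known to lie on the target. Finitely many target points must each be visible for a fixed fraction of the time, not necessarily together. A first observer corrects eight parameters. It converges globally if and only if the image satisfies a one-sided span condition, which holds on an open dense set of images. A finite-dimensional lifting converges for every image that no nontrivial homography maps into itself, and this condition is also necessary. Under further assumptions, the first observer is extended to bounded intensity noise and to partially known velocity.

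## 1 Introduction

Two views of a plane are related by an element of $\mathbf{SL}(3)$, and tracking this homography is a basic task in robot vision. Nonlinear observers are available when the homography itself is measured [6] or when matched features are supplied [7].

Direct methods avoid matching by comparing intensities [2, 3]. The resulting cost is not convex, so they need a good initial estimate. Smoothing [4] and learned image representations [5] have been studied as ways to enlarge the basin of attraction.

Bouazza, van Goor, Mahony and Hamel [1] introduced a direct observer on $\mathbf{SL}(3)$, driven by the gradient of the squared intensity error. Their main theorem gives local asymptotic stability for a differentiable reference image $\mathring I$ satisfying
$$\operatorname{Span}\{\operatorname{grad}\mathring I(y)\,y^\top : y\in\mathcal X\}=\mathfrak{sl}(3). \tag{1}$$
For smooth images, their Hessian computation also yields a local exponential rate. To our knowledge, no global guarantee has been published for a direct homography observer. Such a guarantee needs a different design, since smooth autonomous error dynamics on the non-contractible group $\mathbf{SL}(3)$ cannot be globally asymptotically stable [22].

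This paper replaces the intensity error by convex constraints built from the level sets of the reference image. For continuous images, known velocity and the visibility model of Section 2.2, we prove the following.

- An explicit observer is globally exponentially stable exactly for the *rigid* images (Theorem 1). These are characterised by a one-sided version of (1) and form an open dense set.
- A lifted observer of sufficiently high order is globally exponentially stable exactly for the *unambiguous* images (Theorem 2). For every other image, two different homographies explain the same measurements.

Neither observer differentiates the image. The rates are independent of the initial estimate, but depend on the image, the visibility and the true initial homography. We give no explicit bound on the order of the lifting.

The closest geometric work is that of Basri and Jacobs [8, 9]. They align a pair of images through one-way convex constraints between matched regions, and prove uniqueness results, also under occlusion, by studying fixed points. Our first cost applies their idea to level sets, and Proposition 1(i) follows their fixed-point strategy. The reduction to a constant unknown is that of parameter-estimation-based observers [10, 11]. Correcting the most violated constraint goes back to Agmon [12]. The lifting is Lasserre's moment relaxation [13], whose finite convergence under nondegeneracy hypotheses is studied in [14, 15]. The main new step is that, for level-set constraints, uniqueness alone forces the required nondegeneracy and gives a global linear error bound.

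Section 2 introduces the model and the geometry of level sets. Section 3 presents the observers and their analysis. Section 4 gives two examples, and Section 5 concludes.

## 2 Preliminary material

### 2.1 Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $[x]=x/|x|$, $\mathbb R_+=[0,\infty)$, and $\mathbb P(M)=M-\frac13\operatorname{tr}(M)I_3$ for the projection onto $\mathfrak{sl}(3)$. A matrix is *scalar* if it is a multiple of $I_3$. A *form* is a homogeneous polynomial, and $\partial$ is the convex subdifferential.

A vector $n$ is a *normal* to a convex cone $C$ at $y\in C$ if $n^\top y=0$ and $n^\top x\le0$ for all $x\in C$. A set *positively spans* a vector space if its nonnegative linear combinations fill the space.

### 2.2 Homographies and image measurements

The target is a compact set $\mathcal X\subset\{y\in\mathbb S^2:e_3^\top y>0\}$ such that the cone $\mathbb R_+\mathcal X$ is convex with nonempty interior. A rectangle in the reference image plane is an example. The reference image $\mathring I:\mathcal X\to\mathbb R$ is continuous. The homography $H(t)\in\mathbf{SL}(3)$ satisfies
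$$\dot H=HU,$$
where $U(t)\in\mathfrak{sl}(3)$ is measurable and locally bounded.

At time $t$ the observer receives a set $\mathcal V(t)\subset\mathbb S^2$ of pixel rays known to meet the target, together with their intensities
$$I(t,x)=\mathring I([H(t)x]),\qquad x\in\mathcal V(t). \tag{2}$$
The visible part of the target, $\mathcal Y(t)=\{[H(t)x]:x\in\mathcal V(t)\}\subset\mathcal X$, is unknown. This allows for a limited field of view and for discarding occluded pixels.

We assume that $\mathcal V(0)\ne\emptyset$ and that $\{(t,x):x\in\mathcal V(t)\}$ is Borel. The suprema over $\mathcal V(t)$ used below are then Lebesgue measurable in $t$. They are taken to be zero when $\mathcal V(t)$ is empty.

Points $y_1,\dots,y_N\in\mathcal X$ are *persistently visible* if there are $T\ge\tau>0$ such that, in every time interval of length $T$, each $y_i$ belongs to $\mathcal Y(t)$ for a total time of at least $\tau$.

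### 2.3 Level sets of image maps

For an intensity $c$ taken by $\mathring I$, let $L(c)=\mathring I^{-1}(c)$, and let $C(c)$ be the convex cone generated by $L(c)$. This cone is closed and pointed, because $L(c)$ is compact and lies in an open hemisphere. The union of the lines through the origin and the points of $L(c)$ is denoted $\mathbb RL(c)$.

We use the following case of Bony's invariance theorem [16].

**Lemma 1.** *Let $D\subset\mathbb R^3$ be a closed cone, not necessarily convex, and let $B\in\mathbb R^{3\times3}$. Suppose that every unit vector $w$ has a nearest point $\bar w\in D$ with $(w-\bar w)^\top B\bar w\le0$. Then $\exp(tB)D\subset D$ for all $t\ge0$.*

*Proof.* By scaling, the hypothesis holds for all $w\in\mathbb R^3$. Let $w(t)=\exp(tB)w_0$ with $w_0\in D$. The function $\delta=\operatorname{dist}(w,D)^2$ is locally Lipschitz, and almost everywhere
$$\dot\delta\le2(w-\bar w)^\top Bw\le2(w-\bar w)^\top B(w-\bar w)\le2|B|\delta.$$
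Since $\delta(0)=0$, Gronwall's inequality gives $\delta\equiv0$. ∎

**Definition 1.** An *ambiguity* is a matrix $M\in\mathbf{SL}(3)\setminus\{I_3\}$ such that $[My]\in\mathcal X$ and $\mathring I([My])=\mathring I(y)$ for all $y\in\mathcal X$. The image is *unambiguous* if it has none.

If $M$ is an ambiguity, then $H$ and $MH$ have the same velocity and both satisfy (2). No estimator can separate them without additional information, such as the outline of the target.

**Lemma 2.** *Let $\mathring I$ be unambiguous. Then every $M\in\mathbb R^{3\times3}$ satisfying*
$$My\in\mathbb RL(\mathring I(y)),\qquad (e_3^\top My)\det M\ge0\qquad\text{for all }y\in\mathcal X \tag{3}$$
*is scalar.*

*Proof.* Suppose that $M$ is invertible. Since (3) is unchanged by $M\mapsto-M$, we may assume $\det M>0$. Then $[My]\in L(\mathring I(y))$ for all $y$, so $(\det M)^{-1/3}M=I_3$.

It remains to exclude ranks one and two. A line through the origin meets $\mathcal X$ at most once. Hence $\mathring I(y)=\mathring I(y')$ whenever $My$ and $My'$ are nonzero and parallel.

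If $M$ has rank one, $\mathring I$ is constant off a great circle, and so is constant. If $M$ has rank two and its kernel meets $\mathcal X$ at $y_0$, then $\mathring I$ is constant along every arc ending at $y_0$, and again is constant. A constant image is ambiguous, as shown by a positive multiple of $I_3+y_0e_3^\top$ for any $y_0\in\mathcal X$.

In the remaining case, the kernel $\mathbb Ru$ misses $\mathcal X$. The image of $\mathbb R_+\mathcal X$ in $\mathbb R^3/\mathbb Ru$ is a closed pointed planar cone, generated by the classes of two points $y_1,y_2\in\mathcal X$. The projection $\Pi$ onto $\operatorname{span}(y_1,y_2)$ along $u$ therefore preserves $\mathbb R_+\mathcal X$. For $y\in\mathcal X$, the point $[(I_3+\Pi)y]$ lies in $\mathcal X\cap\operatorname{span}(y,u)$, so it has the same intensity as $y$. Since $I_3+\Pi$ has eigenvalues $2,2,1$, a multiple of it is an ambiguity, a contradiction. ∎

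Replacing each level set by its convex cone leads to
$$\mathcal S=\{M\in\mathbb R^{3\times3}:My\in C(\mathring I(y))\text{ for all }y\in\mathcal X\}.$$
These are the matrices that map every $C(c)$ into itself. Thus $\mathcal S$ is a closed convex cone that contains $I_3$ and is closed under products.

**Definition 2.** The image is *rigid* if $\mathcal S$ contains only scalar matrices.

**Lemma 3.** *The image is rigid if and only if*
$$\{ny^\top:y\in\mathcal X,\ n\text{ a unit normal to }C(\mathring I(y))\text{ at }y\}\ \text{ positively spans }\mathfrak{sl}(3). \tag{4}$$
*In that case there are $N\le16$ such pairs $(y_i,n_i)$ and a constant $\mu_0>0$ with*
$$\max_i n_i^\top My_i\ge\mu_0|\mathbb P(M)|\qquad\text{for all }M\in\mathbb R^{3\times3}. \tag{5}$$

*Proof.* The matrices in (4) are traceless. If (4) fails, separation gives a nonzero $B\in\mathfrak{sl}(3)$ with $n^\top By\le0$ for all the pairs in (4).

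Fix $c$ and $w$, and let $\bar w$ be the projection of $w$ onto $C(c)$. Then $n=w-\bar w$ is a normal at $\bar w$. Write $\bar w=\sum_j\alpha_jy_j$ with $\alpha_j>0$ and $y_j\in L(c)$. The numbers $n^\top y_j$ are nonpositive and their weighted sum is zero, so $n$ is a normal at each $y_j$. Hence $n^\top B\bar w\le0$. Lemma 1 gives $\exp(tB)\in\mathcal S$ for $t\ge0$, so the image is not rigid.

Suppose that (4) holds. A positively spanning subset of $\mathbb R^8$ contains one with at most 16 elements [17]. For these elements, $\max_i n_i^\top By_i$ is continuous and positive on the unit sphere of $\mathfrak{sl}(3)$. Since $n_i^\top y_i=0$, this gives (5). For $M\in\mathcal S$ the left side of (5) is nonpositive, so $M$ is scalar. ∎

At an interior point where $\mathring I$ is $C^1$ with nonzero gradient, any normal $n$ is parallel to that gradient. Condition (4) is thus a one-sided version of (1) that makes sense without derivatives.

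**Proposition 1.**

*(i) Suppose that $\mathring I$ has a unique maximiser $y^+$ and a unique minimiser $y^-$, and let $\nu=y^+\times y^-$. Suppose that there are $y_1,y_2,y_3\in\mathcal X\cap\nu^\perp$ such that $C(\mathring I(y_j))$ has a unique unit normal $n_j$ at $y_j$. If the $n_j$ are linearly independent and none is parallel to $\nu$, then $\mathring I$ is rigid.*

*(ii) Rigid images form an open dense subset of the continuous images with the uniform norm.*

*Proof.* (i) Let $M\in\mathcal S$ have spectral radius $\rho$. For $\varepsilon>0$, the convex cone generated by $\{\mathring I\ge\max\mathring I-\varepsilon\}$ is closed, pointed, has nonempty interior and is mapped into itself by $M$. By the Perron–Frobenius theorem for cones [18], any such cone contains an eigenvector with eigenvalue $\rho$. Letting $\varepsilon\to0$ gives $My^+=\rho y^+$. Likewise $My^-=\rho y^-$, so $M=\rho I_3+u\nu^\top$ for some $u$.

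Since $My_j=\rho y_j$ and $M$ preserves $C(\mathring I(y_j))$, the vector
$$M^\top n_j=\rho n_j+(u^\top n_j)\nu$$
is a normal at $y_j$. It is therefore a multiple of $n_j$, which forces $u^\top n_j=0$. This holds for $j=1,2,3$, so $u=0$.

(ii) *Openness.* Let non-rigid images $\mathring I_k$, with associated sets $\mathcal S_k$, converge uniformly to $\mathring I$. Choose a non-scalar $M_k\in\mathcal S_k$ and put $B_k=\mathbb P(M_k)/|\mathbb P(M_k)|$. The power series shows that $\exp(tM_k)\in\mathcal S_k$ for $t\ge0$, and hence $\exp(tB_k)\in\mathcal S_k$. Along a subsequence, $B_k\to B$ with $B$ traceless and nonzero.

Fix $t\ge0$ and $y\in\mathcal X$. By Carathéodory's theorem,
$$\exp(tB_k)y=\sum_{j=1}^3\alpha_{kj}y_{kj},\qquad \alpha_{kj}\ge0,\quad \mathring I_k(y_{kj})=\mathring I_k(y).$$
The third coordinate of this identity bounds the $\alpha_{kj}$. Passing to a limit gives $\exp(tB)y\in C(\mathring I(y))$, so $\mathring I$ is not rigid.

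*Density.* Work in the plane $e_3^\top y=1$. By smoothing and adding small bumps, approximate the image by a smooth one whose maximiser and minimiser are unique, interior and nondegenerate. Choose a disc around $y^+$ on which the Hessian is negative definite. On the line $y^+y^-$, choose distinct points $y_1,y_2,y_3\ne y^+$ whose intensities exceed the supremum outside this disc.

The level set through $y_j$ is a smooth convex curve surrounding $y^+$. Its tangent at $y_j$ is its only supporting line there, and misses $y^+$. These properties, and the two extremisers, persist under $C^2$-small perturbations supported near $y_3$.

The first two tangents meet at a projective point off the line $y^+y^-$. An arbitrarily small smooth perturbation near $y_3$ turns the third tangent so that it misses this point. The three normals are then independent, and (i) applies. ∎

## 3 Observer design

In Sections 3.1 and 3.2 the velocity $U$ is known. Choose $x_0\in\mathcal V(0)$ and a rotation $\Psi(0)$ with $\Psi(0)x_0=e_3$, and integrate
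$$\dot\Psi=\Psi U.$$
Then $G=H\Psi^{-1}\in\mathbf{SL}(3)$ is constant. Moreover $[Ge_3]\in\mathcal X$, so $G_{33}>0$. Whenever a pixel $x$ sees the target point $y$,
$$[\Psi(t)x]=[G^{-1}y],\qquad I(t,x)=\mathring I(y). \tag{6}$$

An estimate $A$ of a positive multiple of $G$ gives the homography estimate and group error
$$\hat H=(\det A)^{-1/3}A\Psi,\qquad E=\hat HH^{-1}=(\det A)^{-1/3}AG^{-1}. \tag{7}$$
The matrix $A$ may become singular during the transient, in which case we set $\hat H=\Psi$. Stability statements refer to the observer state, which lives in an affine space. Since $E$ is smooth in $A$ near positive multiples of $G$, exponential convergence of $A$ to such a multiple implies that $E\to I_3$ at the same asymptotic rate.

Both designs rely on the following lemma.

**Lemma 4.** *Let $h_t\ge0$ be convex, $\ell$-Lipschitz functions on a Euclidean affine space, measurable in $t$, with $h_t(a_\star)=0$. For $k>0$, the system*
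$$\dot a\in-k\,\partial(\tfrac12h_t^2)(a)$$
*has a unique solution on $[0,\infty)$ from each initial state. The error $e=a-a_\star$ satisfies $\frac{d}{dt}|e|^2\le-2kh_t(a)^2$.*

*If, for some $t$, the set of $s\in[t,t+T]$ with $h_s(a(t))\ge\mu|e(t)|$ has measure at least $\tau$, then*
$$|e(t+T)|^2\le(1-\beta)|e(t)|^2,\qquad \beta=\frac{2k\tau\mu^2}{(1+k\ell^2\sqrt{T\tau})^2}. \tag{8}$$

*Proof.* The right side is measurable in $t$ and upper semicontinuous in $a$, with nonempty compact convex values and linear growth. Absolutely continuous solutions therefore exist for all time [19]. They are unique because the subdifferential is monotone.

We have $\dot a=-kh_t(a)\zeta$ with $\zeta\in\partial h_t(a)$. Here $|\zeta|\le\ell$, and convexity gives $\langle\zeta,e\rangle\ge h_t(a)$. This proves the differential inequality.

Put $J=\int_t^{t+T}h_s(a(s))^2ds$. By Cauchy–Schwarz, $|a(s)-a(t)|\le k\ell\sqrt{TJ}$ on the interval. For $s$ in the stated set,
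$$\mu|e(t)|\le h_s(a(s))+k\ell^2\sqrt{TJ}.$$
Averaging over that set gives $\mu|e(t)|\le(\tau^{-1/2}+k\ell^2\sqrt T)\sqrt J$. Together with $|e(t+T)|^2\le|e(t)|^2-2kJ$, this proves (8). ∎

### 3.1 Homography observer design

Let $\mathcal A=\{A\in\mathbb R^{3\times3}:A_{33}=1\}$ and $A_\star=G/G_{33}$. The first observer evolves on $\mathcal A$ according to
$$\dot A\in-k\,\partial(\tfrac12h_t^2)(A),\qquad h_t(A)=\sup_{x\in\mathcal V(t)}\operatorname{dist}\big(A[\Psi x],\,C(I(t,x))\big). \tag{9}$$
When a pixel $x$ attains the supremum, an admissible correction is computed as follows. Put $z=[\Psi x]$, project $Az$ onto $C(I(t,x))$ to obtain $\bar z$, form $-k(Az-\bar z)z^\top$, and set its $(3,3)$ entry to zero. The cones depend only on the reference image.

**Theorem 1.** *Consider the observer (9) with any gain $k>0$.*

*(i) Let $\mathring I$ be rigid, and let the at most 16 points $y_i$ of Lemma 3 be persistently visible. Then, for every $A(0)\in\mathcal A$,*
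$$|A(t)-A_\star|\le(1-\beta)^{\lfloor t/T\rfloor/2}|A(0)-A_\star|,$$
*where $\beta$ is given by (8) with $\ell=1$ and*
$$\mu=\frac{\mu_0}{|G|\,|G^{-1}|\,(1+|A_\star|)}.$$
*In particular, $E\to I_3$ exponentially. If the $y_i$ are always visible, then $|A(t)-A_\star|\le\exp(-k\mu^2t)|A(0)-A_\star|$.*

*(ii) If $\mathring I$ is not rigid, then (9) has an equilibrium other than $A_\star$, even when the whole target is always visible.*

*Proof.* (i) The function $h_t$ is convex and 1-Lipschitz, and $h_t(A_\star)=0$ by (6).

Let $e=A-A_\star$ and $Z=\mathbb P(AG^{-1})=\mathbb P(eG^{-1})$. The matrix $e-ZG$ is a multiple of $A_\star$, and $e_{33}=0$. Hence $e=ZG-(ZG)_{33}A_\star$, and
$$|e|\le|Z|\,|G|\,(1+|A_\star|).$$
Put $z_i=[G^{-1}y_i]$. Applying (5) to $AG^{-1}$ gives
$$\max_i n_i^\top Az_i\ge\frac{\mu_0|Z|}{|G^{-1}|}\ge\mu|e|. \tag{10}$$

Fix $t$, and choose $i$ attaining this maximum for $A=A(t)$. At every time $s$ at which $y_i$ is visible, (6) gives
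$$h_s(A(t))\ge\operatorname{dist}\big(A(t)z_i,C(\mathring I(y_i))\big)\ge n_i^\top A(t)z_i\ge\mu|e(t)|.$$
Thus (8) holds on every interval of length $T$. If all the $y_i$ are always visible, then $h_t(A)\ge\mu|e|$, and the differential inequality of Lemma 4 gives the last claim.

(ii) Let $M\in\mathcal S$ be non-scalar. The matrix $(I_3+M)G$ has a positive $(3,3)$ entry, since $[Ge_3]\in\mathcal X$. Its multiple in $\mathcal A$ differs from $A_\star$ and is a zero of every $h_t$. ∎

To allow for noise, let $C^\delta(c)$ be the convex cone generated by $\{y:|\mathring I(y)-c|\le\delta\}$.

**Proposition 2.** *In Theorem 1(i), suppose that the intensities have Borel measurable errors of size at most $\delta$, and use $C^\delta$ in (9). Then $|A-A_\star|$ is nonincreasing. There is a function $\omega$, depending only on the image and with $\omega(\delta)\to0$ as $\delta\to0$, such that*
$$\lim_{t\to\infty}|A(t)-A_\star|\le4\omega(\delta)|A_\star|/\mu\qquad\text{whenever }\omega(\delta)\le\mu/4.$$

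*Proof.* If $c$ is a measured intensity of $y$, then $C(\mathring I(y))\subset C^\delta(c)\subset C^{2\delta}(\mathring I(y))$. The first inclusion gives $h_t(A_\star)=0$, and hence monotonicity. Define
$$\omega(\delta)=\max_i\max\{n_i^\top x:x\in C^{2\delta}(\mathring I(y_i)),\ |x|\le1\}.$$
This tends to zero, because the compact generating sets decrease to $L(\mathring I(y_i))$ and $e_3^\top y$ is bounded away from zero on $\mathcal X$.

Choose $i$ as in the previous proof. The projection of $A(t)z_i$ onto a closed convex cone has norm at most $|A(t)|$. Whenever $y_i$ is visible, therefore,
$$h_s(A(t))\ge\mu|e(t)|-\omega(\delta)|A(t)|.$$
This is at least $\mu|e(t)|/2$ while $|e(t)|$ exceeds the stated bound. Apply (8) with $\mu/2$. ∎

### 3.2 Observer design for all unambiguous images

Taking convex hulls can lose information. To retain it, define
$$\kappa(c,w)=\max_{y\in L(c)}|w^\top y|,\qquad w\in\mathbb S^2.$$
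A vector $x$ lies in $\mathbb RL(c)$ if and only if $(w^\top x)^2\le\kappa(c,w)^2|x|^2$ for all $w$. For sufficiency, take $w=[x]$.

For a unit vector $z$, let $\mathcal G(z,c)$ consist of the following forms in the entries of a matrix $A$:
$$1,\qquad (e_3^\top Az)\det A,\qquad \kappa(c,w)^2|Az|^2-(w^\top Az)^2\quad(w\in\mathbb S^2). \tag{11}$$
Let $\mathcal G=\bigcup_{y\in\mathcal X}\mathcal G(y,\mathring I(y))$. Then (3) states exactly that $g(M)\ge0$ for all $g\in\mathcal G$.

We use Putinar's theorem [20] in the following form. Let $g_0=1,g_1,\dots,g_N$ be polynomials. A polynomial that is strictly positive on $\{\xi:|\xi|=1,\ g_i(\xi)\ge0\text{ for all }i\}$ agrees on the unit sphere with a finite sum of terms $g_ip^2$, with $p$ polynomial.

**Lemma 5.** *Let $\mathring I$ be unambiguous. There are $g_0=1,g_1,\dots,g_N\in\mathcal G$ and $d_0\ge2$ with the following property. For every $d\ge d_0$, each form $f$ of degree $2d$ with $f(I_3)=0$ is a finite sum of terms $g_ip^2$ of degree $2d$, where each $p$ is a form.*

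*Proof.* Write $M=sI_3+v$ with $v\in\mathfrak{sl}(3)\cong\mathbb R^8$, and put $\xi=(s,v)\in\mathbb R^9$.

*Step 1: the active constraints span positively.* Take $y\in L(c)$ and $w\in\mathbb S^2$ with $|w^\top y|=\kappa(c,w)$. Then $\bar w=(w^\top y)y$ is a nearest point of $\mathbb RL(c)$ to $w$. The corresponding quadratic form in $\mathcal G$ vanishes at $I_3$, and we call it *active*. It expands as
$$g=s\,l(v)+q(v),\qquad l(B)=-2(w-\bar w)^\top B\bar w,$$
with $q$ quadratic.

Suppose that $B\in\mathfrak{sl}(3)$ satisfies $l(B)\ge0$ for every active form. By Lemma 1, $\exp(tB)$ preserves every $\mathbb RL(c)$ for $t\ge0$. For small $t$ it also satisfies the inequality in (3). Lemma 2 then gives $B=0$.

Hence there are finitely many active forms $g_i=s\,l_i+q_i$, $1\le i\le r$, whose $l_i$ positively span the dual of $\mathbb R^8$. For some $\alpha,K>0$,
$$\min_{1\le i\le r}g_i(s,v)\le-\alpha|s||v|+K|v|^2.$$
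These constraints exclude punctured neighbourhoods of $(\pm1,0)$ on the sphere $|\xi|=1$. By Lemma 2, every remaining point other than $(\pm1,0)$ strictly violates some constraint in $\mathcal G$. By compactness, finitely many further forms $g_{r+1},\dots,g_N$ leave only $(\pm1,0)$ feasible.

*Step 2: a second-order criterion.* Let $Q$ be the convex cone of functions on the sphere that are finite sums of terms $g_ip^2$, where each $p$ is an even or an odd polynomial. Every even polynomial that is positive at $(1,0)$ belongs to $Q$. This follows from Putinar's theorem by averaging over $\xi\mapsto-\xi$.

Use $v$ as a coordinate on the sphere near $(1,0)$. We claim that an even polynomial $f$ belongs to $Q$ if $f=v^\top Fv+O(|v|^3)$ with $F$ positive definite.

After homogenisation by powers of $|\xi|^2$, every monomial of $f$ has degree at least two in $v$. On the sphere we may therefore write
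$$f=v^\top Fv+\sum_{a,b=1}^8\eta_{ab}v_av_b,$$
where the $\eta_{ab}$ are even polynomials vanishing at $(1,0)$. For every $\varepsilon>0$ we have $\varepsilon\pm\eta_{ab}\in Q$, and so
$$\eta_{ab}v_av_b+\tfrac\varepsilon2(v_a^2+v_b^2)=\tfrac14(\varepsilon+\eta_{ab})(v_a+v_b)^2+\tfrac14(\varepsilon-\eta_{ab})(v_a-v_b)^2\in Q.$$
Sum over $a,b$ and add $v^\top(F-8\varepsilon I_8)v$, which is a sum of squares for small $\varepsilon$. The result is $f$, which proves the claim.

*Step 3: $-|v|^2\in Q$.* By positive spanning, there are $\lambda_1,\dots,\lambda_r>0$ with $\sum\lambda_il_i=0$. For $\sigma>0$, the function $f_\sigma=\sum_{i=1}^r\lambda_ig_i(1-\sigma g_i)^2$ lies in $Q$. Near $(1,0)$,
$$f_\sigma=\sum_i\lambda_iq_i(v)-2\sigma\sum_i\lambda_il_i(v)^2+O(|v|^3).$$
The quadratic form $\sum\lambda_il_i^2$ is positive definite. For large $\sigma$, Step 2 therefore gives $-|v|^2-f_\sigma\in Q$. Adding $f_\sigma$ gives $-|v|^2\in Q$.

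*Step 4: a fixed degree suffices.* Let $Q_d$ be the cone of sums described in the statement. Homogenise the representation from Step 3 using $|\xi|^2$, which is a sum of squares. This gives $d_0\ge2$ such that
$$-|\xi|^{2d-2}|v|^2\in Q_d\qquad\text{for all }d\ge d_0.$$
The form $|\xi|^{2d-2}|v|^2$ is a combination, with strictly positive coefficients, of the squares of all monomials $b$ of degree $d$ that contain a factor $v_a$. Adding squares shows that $-b^2\in Q_d$ for each such $b$. For two such monomials,
$$\pm2bb'=(b\pm b')^2-b^2-b'^2\in Q_d.$$
Thus $Q_d$ contains every form of degree $2d$ whose monomials have degree at least two in $v$.

Finally, let $f(I_3)=0$. Up to a form of the kind just treated, $f=s^{2d-1}l(v)$ with $l$ linear. Write $l=\sum_{i=1}^r\alpha_il_i$ with $\alpha_i\ge0$. Then $f-\sum\alpha_ig_i(s^{d-1})^2$ is of that kind, so $f\in Q_d$. ∎

Let $\mathcal P_j$ be the space of forms of degree $j$ in $A$, with the Euclidean norm of the coefficients. The lifted observer of order $d\ge2$ has its state in
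$$\mathcal A_d=\{m\in\mathcal P_{2d}^*:m(|A|^{2d})=1\}.$$
The true state is $m_\star(f)=f(G)/|G|^{2d}$. The residual of a pixel is
$$R(m;z,c)=\sup\{-m(gp^2):g\in\mathcal G(z,c),\ p\in\mathcal P_{d-(\deg g)/2},\ |p|\le1\}.$$
For a fixed $g$, the supremum over $p$ is the negative part of the least eigenvalue of a symmetric matrix that is linear in $m$. The observer is
$$\dot m\in-k\,\partial(\tfrac12h_t^2)(m),\qquad h_t(m)=\sup_{x\in\mathcal V(t)}R\big(m;[\Psi x],I(t,x)\big). \tag{12}$$
The homography estimate is obtained by inserting into (7) the matrix with entries $m(A_{ij}A_{33}|A|^{2d-2})$. At $m=m_\star$ this matrix equals $G_{33}G/|G|^2$.

**Theorem 2.** *(i) Let $\mathring I$ be continuous and unambiguous. There are an integer $d_0$ and finitely many points of $\mathcal X$, depending only on $\mathring I$, with the following property. If these points are persistently visible, then $m_\star$ is a globally exponentially stable equilibrium of (12) for every $d\ge d_0$, every $k>0$ and every $H(0)$. In particular, $E\to I_3$ exponentially from every initial state in $\mathcal A_d$.*

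*(ii) If $\mathring I$ is ambiguous, then for every $d\ge2$ the observer has an equilibrium with $E\ne I_3$.*

*Proof.* (i) The forms $gp^2$ in the definition of $R$ range over a bounded set that contains zero. Hence $h_t$ is nonnegative, convex and Lipschitz, uniformly in $t$. By (6), every form (11) arising from a visible pixel is nonnegative at $G$. Thus $h_t(m_\star)=0$.

Take $d_0$ and the $g_i$ from Lemma 5. Choose $y_i\in\mathcal X$ with $g_i\in\mathcal G(y_i,c_i)$, where $c_i=\mathring I(y_i)$. These are the required points.

Put $z_i=[G^{-1}y_i]$. Under the linear substitution $M=AG^{-1}$, each $g_i$ becomes a positive multiple of an element of $\mathcal G(z_i,c_i)$. Consequently, every form of degree $2d$ that vanishes at $A=G$ is a finite sum of terms $gp^2$ with $g\in\bigcup_i\mathcal G(z_i,c_i)$.

Apply this to $\pm(f-m_\star(f)|A|^{2d})$ for each monomial $f\in\mathcal P_{2d}$, and evaluate at $m\in\mathcal A_d$. Each term satisfies $-m(gp^2)\le|p|^2\max_iR(m;z_i,c_i)$, so
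$$|m(f)-m_\star(f)|\le K_f\max_iR(m;z_i,c_i),$$
with $K_f$ independent of $m$. There are finitely many monomials. Hence, for some $\mu>0$,
$$\max_iR(m;z_i,c_i)\ge\mu|m-m_\star|\qquad\text{for all }m\in\mathcal A_d.$$
Fix $t$ and choose $i$ attaining this maximum at $m(t)$. By (6), $h_s(m(t))\ge\mu|m(t)-m_\star|$ whenever $y_i\in\mathcal Y(s)$. Lemma 4 now gives global exponential stability.

(ii) If $M$ is an ambiguity, every pixel constraint also holds at $MG$, and $(MG)_{33}>0$. Evaluation at $MG/|MG|$ is therefore an equilibrium, and it gives $E=M$. ∎

An image satisfying (1) may still have discrete symmetries. A prior on $H(0)$ then restores convergence, so the local setting of [1] is also covered. Let $q_\varepsilon(M)=\varepsilon|M|^2-|\mathbb P(M)|^2$.

**Corollary 1.** *Let $\mathring I$ be $C^1$ and satisfy (1). For sufficiently small $\varepsilon>0$, add $q_\varepsilon(A\Psi(0))$ to the forms (11). Then the conclusion of Theorem 2(i) holds for all $H(0)$ in a neighbourhood of $I_3$.*

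*Proof.* Suppose that matrices $I_3+t_jB_j$ satisfy (3), where $t_j\downarrow0$ and the $B_j$ are traceless unit matrices converging to $B$. Differentiating the preserved intensity gives $\operatorname{grad}\mathring I(y)^\top By=0$ at interior points, and hence on $\mathcal X$. This contradicts (1).

For small $\varepsilon$, therefore, only scalar matrices satisfy both (3) and $q_{2\varepsilon}\ge0$. Since $q_{2\varepsilon}(I_3)>0$, this fact can replace Lemma 2 in the proof of Lemma 5, with $q_{2\varepsilon}$ added to $\mathcal G$.

For $H(0)$ near $I_3$, we have $q_\varepsilon(H(0))>0$, so $h_t(m_\star)=0$ still holds. Also $q_{2\varepsilon}(M)-q_\varepsilon(MH(0))$ is positive definite, and hence a sum of squares. Since $MH(0)=A\Psi(0)$, each term $q_{2\varepsilon}p^2$ is a sum of terms available to the observer. The proof of Theorem 2(i) then applies. ∎

### 3.3 Observer design with partially known velocity

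Suppose now that
$$U(t)=U_0(t)+\Lambda(t)\theta.$$
Here $U_0(t)\in\mathfrak{sl}(3)$ is known and bounded. The linear map $\Lambda(t):\mathbb R^n\to\mathfrak{sl}(3)$ is known, bounded and Lipschitz in $t$. The vector $\theta$ is constant and unknown. We assume that, for some $T_0,\alpha>0$,
$$\int_t^{t+T_0}\Lambda^\top\Lambda\,ds\succeq\alpha I_n\qquad\text{for all }t\ge0. \tag{13}$$

Both velocity models of [1] have this form, with $U_0=\Omega_\times$ given by a bounded gyroscope signal. If $O$ is a rotation satisfying $\dot O=O\Omega_\times$, they are $\Lambda\theta=O^\top\theta O$ with $\theta\in\mathfrak{sl}(3)$, and $\Lambda\theta=\mathbb P(\theta O)$ with $\theta\in\mathbb R^{3\times3}$. For the first, (13) is automatic.

We also assume that $H(t)$ stays in a compact subset of $\{H\in\mathbf{SL}(3):H_{33}>0\}$. Put $A_\star(t)=H/H_{33}$, and let $b$ be a known bound on $|A_\star|$ and $|\theta|$. Then
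$$\dot A_\star=F(A_\star)U,\qquad\text{where }F(A)U:=AU-(AU)_{33}A.$$

Set $\Psi\equiv I_3$ in the definitions of $\hat H$ in (7) and $h_t$ in (9). Let $\bar A$ and $\bar\theta$ be the projections of $A$ and $\hat\theta$ onto $\{A\in\mathcal A:|A|\le b\}$ and $\{|\theta|\le b\}$. The observer is
$$\begin{aligned}\dot A&\in F(\bar A)(U_0+\Lambda\bar\theta)-k\,\partial(\tfrac12h_t^2)(A),\\ \dot{\hat\theta}&=\gamma\,(F(\bar A)\Lambda)^\top\big(\dot A-F(\bar A)(U_0+\Lambda\hat\theta)\big).\end{aligned} \tag{14}$$
Solutions exist for all time, as in Lemma 4.

**Proposition 3.** *Under these assumptions, let $\mathring I$ be rigid and let the points of Lemma 3 always be visible. For each $\gamma>0$ there is $k_0$, independent of the initial observer state, such that for $k\ge k_0$ every solution of (14) satisfies $A-A_\star\to0$ and $\hat\theta\to\theta$ exponentially.*

*Proof.* Put $e=A-A_\star$ and $\tilde\theta=\hat\theta-\theta$. Below, $K$ and the constants in $O(\cdot)$ are independent of $k\ge1$ and of the initial state.

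By (10) with $G=H(t)$, and by compactness, $\mu|e|\le h_t(A)\le|e|$ for a fixed $\mu>0$. The projections are bounded and nonexpansive, so $\dot e=f-u$ with
$$|f|\le K\min(1,|e|+|\tilde\theta|),\qquad\langle u,e\rangle\ge k\mu^2|e|^2,\qquad|u|\le k|e|.$$
After a finite time, therefore, $|e|\le K/k$ and $|\dot A|\le K$. We work beyond that time.

Let $W=F(A_\star)\Lambda$, which is bounded and Lipschitz in $t$. Replacing $\bar A$ by $A_\star$ in the second equation of (14) gives
$$\dot{\tilde\theta}=\gamma W^\top(\dot e-W\tilde\theta)+O\big(|e|(1+|\tilde\theta|)\big).$$
The variable $\vartheta=\tilde\theta-\gamma W^\top e$ thus satisfies
$$\dot\vartheta=-\gamma W^\top W\vartheta+O\big(|e|(1+|\vartheta|)\big).$$

The identity $F(A_\star)U=0$ forces $U$ to be scalar. By compactness, $F(A_\star)$ is uniformly injective on $\mathfrak{sl}(3)$, so $W$ satisfies a condition of the form (13). For bounded $W$, this implies uniform exponential stability of $\dot\vartheta=-\gamma W^\top W\vartheta$ [21]. There is therefore a bounded, uniformly positive definite $P(t)$ such that $\vartheta^\top P\vartheta$ has derivative $-|\vartheta|^2$ along that linear system.

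For $V=|e|^2+\vartheta^\top P\vartheta$, we obtain
$$\dot V\le-(2k\mu^2-K)|e|^2+K|e||\vartheta|-(1-K/k)|\vartheta|^2.$$
For large $k$, the right side is at most $-\lambda V$ for some $\lambda>0$. ∎

## 4 Examples

Both examples use coordinates $(a,b)$ in the plane $e_3^\top y=1$, and $(\cdot)_+$ denotes the positive part.

**Two blobs.** On $[-4,4]\times[-2,2]$, let
$$\mathring I=\big(1-(a+2)^2-b^2\big)_+-\big(1-(a+b-2)^2-b^2\big)_+.$$
The extremisers are $(-2,0)$ and $(2,0)$. On the line joining them, the level $3/4$ has the tangents $a=-5/2$ and $a=-3/2$, and the level $-3/4$ has the tangent $a+b=5/2$. These three lines are not concurrent, so the image is rigid by Proposition 1(i). Theorem 1 applies although the image is not differentiable.

**One blob.** On $[-1,1]^2$, let $\mathring I=(1-a^2)(1-b^2)(2+a)$. Its unique maximiser $y^+$ has coordinates $((\sqrt7-2)/3,0)$ and lies in the convex hull of every level set. Thus $y^+e_3^\top\in\mathcal S$, and the image is not rigid.

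An ambiguity would map the zero set, which is the boundary of the square, injectively into itself and hence onto itself. It would therefore be a rotation of the square. It would also fix $y^+$, which no nontrivial rotation does. The image is thus unambiguous, and Theorem 2 applies where the observer (9) fails.

## 5 Conclusion

Level-set constraints turn direct homography estimation into a convex problem with a global linear error bound. With known velocity and persistent visibility, this gives global exponential convergence with eight corrected parameters for an open dense set of continuous images. A finite-dimensional lifting gives the same conclusion for every unambiguous continuous image.

The analysis requires that the pixels used lie on the target, so undetected outliers are not covered. The constant $\mu_0$ may be small, the order $d_0$ may be large, and no numerical evaluation is reported here. Estimating these two quantities for natural images remains open.
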